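# Pure Shear and the Uniqueness of Displacements in Three-Dimensional Perfect Plasticity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the multi-valued control-to-state map of quasi-static perfect plasticity for a homogeneous three-dimensional von Mises body with Dirichlet control, no external loads, and an $H^1$ initial stress. For any two weak solutions and almost every time, we locate the essential boundary of the region where the velocities differ: inside the body, and up to zero area, it lies in the set where the stress is a pure shear at yield. No additional regularity of the solutions is assumed. If this shear set does not cut the body and some part of the body is elastic, the velocities differ by a rigid motion. If it does not cut the body and a local condition holds at the Dirichlet boundary, they coincide. For locally Lipschitz stresses, the absence of slip surfaces can replace the condition on the shear set. Finally, we construct a prestressed body with $C^\infty$ data whose shear set consists of two annuli and whose Yosida-regularized displacements do not converge.

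## 1. Introduction

This paper deals with the relation between control and state in the Dirichlet control of *quasi-static perfect plasticity*, that is, with the system

$$
\begin{aligned}
-\operatorname{div}\sigma&=0,\qquad \sigma=\mathbb C(\nabla^s u-z),\qquad \dot z\in\partial I_{\mathcal K(\Omega)}(\sigma) &&\text{in }\Omega,\\
u&=u_D \ \text{ on }\Gamma_D,\qquad \sigma\nu=0\ \text{ on }\Gamma_N,\\
u(0)&=u_0,\qquad \sigma(0)=\sigma_0 &&\text{in }\Omega .
\end{aligned}\tag{1.1}
$$

The body occupies $\Omega\subset\mathbb R^3$. The unknowns are the displacement $u$, the stress $\sigma$ and the plastic strain $z$, and $u_D$ is the control. The set $\mathcal K(\Omega)$ is given by the von Mises condition $|\sigma^D|\le1$. The elasticity tensor $\mathbb C$ is constant, and $\sigma_0\in H^1$.

Meyer and Walther [16] investigate displacement tracking for (1.1). Their main obstacle is that the control determines $\sigma$ but not $u$. They therefore pass to the Yosida regularization, whose solution $u_\lambda$ is unique, and add an auxiliary load to reach displacements that the regularization would miss. The motivation is a one-dimensional example [16, Example 3.10], which has infinitely many solutions and in which $u_\lambda$ converges to one of them. This raises a question about three-dimensional bodies:

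*Can one tell from the stress whether the control determines the displacement, and does the Yosida regularization select a displacement when it does not?*

The answer involves the *shear set*

$$
S(t)=\{x\in\Omega:\ |\sigma^D(t,x)|=1,\ \det\sigma^D(t,x)=0\},
$$

on which the stress is a pure shear at yield. We prove the following.

1. For any two weak solutions and almost every $t$, the essential boundary of $\{\dot u_1(t)\ne\dot u_2(t)\}$ in $\Omega$ is contained in $S(t)$, up to a set of zero area.
2. Suppose that $S(t)$ does not cut $\Omega$, which is the case if it has zero area. If a part of the body of positive volume is elastic, then $\dot u_1(t)-\dot u_2(t)$ is a rigid motion. The difference vanishes if $\sigma(t)$ is uniformly elastic near one piece of $\Gamma_D$, or is $H^1$ there with a trace that is not almost everywhere a pure shear at yield.
3. If $\sigma(t)$ is locally Lipschitz, then $S(t)$ may cut the body in item 2, as long as it contains no slip surface.
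4. The Yosida regularization need not select a displacement. For a suitable prestressed tube under torsion, with $C^\infty$ data, $S(t)$ consists of two annuli and $u_\lambda$ has no weak limit as $\lambda\searrow0$.

Items 1–3 form Theorem 6.2, and item 4 is Theorem 6.4.

The main difficulty is the low regularity. The difference $v$ of two velocities is a function of bounded deformation with $\nabla^sv=\sigma^Dm$ for a signed measure $m$. The coefficient $\sigma^D$ is only known to be bounded and in $H^1_{\rm loc}$. Thus the complement of $S(t)$ is not known to be open, and we cannot freeze coefficients on small balls. Instead we localize with $H^1$ cut-off functions built from the stress. After this localization, the tangential part of $v$ has bounded distortion on an open family of planes, and an estimate from the theory of quasiregular maps controls its zero set.

We now relate these results to earlier work. Existence of solutions and uniqueness of the stress are proved in [18, 8]. Interior $H^1$ regularity of the stress is due to Bensoussan and Frehse [5]; see also [10, 4]. It is classical that real characteristics of the von Mises equations require a pure shear [20].

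The closest rigorous results are those of Francfort, Giacomini and Marigo. In [12] they give conditions on the stress that exclude jumps of the displacement, and in [13] they prove uniqueness for the bi-axial test, where the stress is explicit. The singular part of a symmetric gradient is restricted further by [9]. Excluding singular strains does not by itself give uniqueness, since solutions may differ by diffuse plastic flow. For the scalar static problem in the plane, uniqueness results are obtained in [3] by the method of characteristics. We are not aware of an earlier unique continuation theorem for general weak solutions of (1.1), or of an example in which the Yosida displacements diverge. Borrowed techniques are credited where they are used.

Section 2 fixes the notation, and Section 3 derives a pointwise flow rule. The cut-off functions are constructed in Section 4 and used for unique continuation in Section 5. Section 6 contains the main results. The appendix proves the known stress regularity under our assumptions on the data.

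## 2. Notation and Standing Assumptions

The assumptions in this section are in force throughout.

**General notation.** We fix $T>0$ and write $L^p(X)$ and $H^1(X)$ for Bochner spaces on $(0,T)$. Target spaces of vector and tensor fields are suppressed. The volume of a set $E$ is $|E|$, and $\mathcal H^k$ is the Hausdorff measure. A *rigid motion* is an affine vector field with skew-symmetric gradient.

**Matrices.** We use the Frobenius norm, the deviator $\tau^D=\tau-\frac13(\operatorname{tr}\tau)I$, and $a\odot b=\frac12(a\otimes b+b\otimes a)$. Let $\mathbb M$ be the space of symmetric trace-free $3\times3$ matrices. The compact set of *unit pure shears* is

$$
\mathcal P=\{\xi\in\mathbb M:\ |\xi|=1,\ \det\xi=0\}.
$$

It consists of the unit matrices of the form $a\odot b$ with $a\perp b$.

**Domain.** The domain $\Omega\subset\mathbb R^3$ is bounded, connected and of class $C^1$, with outward normal $\nu$. Its boundary $\Gamma$ is the disjoint union of $\Gamma_N$ and a closed set $\Gamma_D$ with nonempty relative interior. As in [16], $\Omega\cup\Gamma_N$ is regular in the sense of Gröger. A *Dirichlet ball* is an open ball $B$ centered on $\Gamma$ with $B\cap\Gamma\subset\Gamma_D$.

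**Spaces.** The space $H^1_D(\Omega)$ is the $H^1$ closure of the smooth fields that vanish near $\Gamma_D$. The operator $-\operatorname{div}$ is the adjoint of $\nabla^s$ on $H^1_D(\Omega)$, so that $\operatorname{div}\tau\in L^3(\Omega)$ includes $\tau\nu=0$ on $\Gamma_N$. For symmetric tensor fields we set

$$
\begin{aligned}
\mathcal K(\Omega)&=\{\tau\in L^2(\Omega):|\tau^D|\le1\text{ a.e.}\},\qquad
\mathcal E(\Omega)=\{\tau\in L^2(\Omega):\operatorname{div}\tau=0\},\\
\Sigma(\Omega)&=\{\tau\in L^2(\Omega):\operatorname{div}\tau\in L^3(\Omega),\ \tau^D\in L^\infty(\Omega)\}.
\end{aligned}
$$

The displacement space is

$$
\mathcal U=\{u\in H^1(L^{3/2}(\Omega)):\nabla^s\dot u\in L^2_w(\mathfrak M(\Omega))\},
$$

where $L^2_w(\mathfrak M(\Omega))=L^2(C_0(\Omega))^*$. Weak convergence in $\mathcal U$ means weak convergence in $H^1(L^{3/2}(\Omega))$ together with weak-$*$ convergence of $\nabla^s\dot u$.

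**Data.** The tensor $\mathbb C$ is constant, symmetric and coercive, and $\mathbb A=\mathbb C^{-1}$. We assume

$$
\sigma_0\in H^1(\Omega)\cap\mathcal E(\Omega)\cap\mathcal K(\Omega),\qquad u_D\in H^1(H^1(\Omega)),\qquad u_0-u_D(0)\in H^1_D(\Omega),
$$

and $\operatorname{tr}(\nabla^su_0-\mathbb A\sigma_0)=0$.

**Fine properties.** The *essential boundary* $\partial_eE$ of a measurable set $E$ consists of the points at which $E$ has neither density $0$ nor density $1$. We use the following facts for an open set $G\subset\mathbb R^3$.

- **(F1)** For $f\in H^1_{\rm loc}(G)$, $\mathcal H^2$-almost every point is a Lebesgue point, and we identify $f$ with its Lebesgue value. This representative is locally absolutely continuous on almost every line of any given direction, and it agrees with the trace on $C^1$ surfaces. Convergence in $H^1_{\rm loc}$ implies $\mathcal H^2$-a.e. convergence of a subsequence. See [11, Chapters 4 and 5].
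- **(F2)** For $v\in\mathrm{BD}(G)$, the measure $|\nabla^sv|$ vanishes on $\mathcal H^2$-null sets. For a unit vector $a$, the function $v\cdot a$ has bounded variation on almost every line parallel to $a$. The measure $a\cdot(\nabla^sv)a$ is the integral over these lines of the one-dimensional derivatives, and likewise for the total variations. See [1, Section 3].
- **(F3)** If $G$ is connected and $\mathcal H^2(G\cap\partial_eE)=0$, then $|G\cap E|=0$ or $|G\setminus E|=0$. This follows from Federer's criterion for finite perimeter [11, Section 5.11].

For traces, integration by parts, and the embedding $\mathrm{BD}(\Omega)\hookrightarrow L^{3/2}(\Omega)$, we refer to [19, Chapter II].

## 3. State Equation

We use the solution concept of [16, Definition 3.4].

**Definition 3.1 (Weak solution).** A pair $(u,\sigma)\in\mathcal U\times H^1(L^2(\Omega))$ with initial value $(u_0,\sigma_0)$ is a *weak solution* if, for almost every $t$, we have $\sigma(t)\in\mathcal E(\Omega)\cap\mathcal K(\Omega)$ and

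$$
\int_\Omega(\mathbb A\dot\sigma-\nabla^s\dot u_D):(\tau-\sigma)\,dx+\int_\Omega(\dot u-\dot u_D)\cdot\operatorname{div}(\tau-\sigma)\,dx\ge0
\quad\forall\,\tau\in\Sigma(\Omega)\cap\mathcal K(\Omega).\tag{3.1}
$$

The Yosida regularization with parameter $\lambda>0$ has the same initial value and reads

$$
\begin{gathered}
\sigma_\lambda\in\mathcal E(\Omega),\qquad u_\lambda-u_D\in H^1_D(\Omega),\qquad \nabla^su_\lambda=\mathbb A\sigma_\lambda+z_\lambda,\\
\dot z_\lambda=\lambda^{-1}\big(1-|\sigma_\lambda^D|^{-1}\big)^+\sigma_\lambda^D .
\end{gathered}\tag{3.2}
$$

**Proposition 3.2 ([18]; see also [16, Proposition 3.8, Lemmas 3.11 and 5.1]).** *System (3.2) has a unique solution with $u_\lambda\in H^1(H^1(\Omega))$ and $\sigma_\lambda,z_\lambda\in H^1(L^2(\Omega))$. The stresses $\sigma_\lambda$ are bounded in $H^1(L^2(\Omega))$, and the velocities $\dot u_\lambda$ are bounded in $L^2(\mathrm{BD}(\Omega))$. Every sequence $\lambda\searrow0$ has a subsequence along which $(u_\lambda,\sigma_\lambda)$ converges weakly in $\mathcal U\times H^1(L^2(\Omega))$ to a weak solution. All weak solutions have the same stress.*

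The next result goes back to [5]. Since the assumptions on the data vary in the literature, we prove it in Appendix A.

**Proposition 3.3 (Interior regularity of the stress).** *The stress belongs to $L^\infty(H^1(G))$ for every open $G\Subset\Omega$.*

In particular, $S(t)=\{x\in\Omega:\sigma^D(t,x)\in\mathcal P\}$ is well defined by (F1). At a fixed time, all velocities belong to a class of the following kind.

**Definition 3.4 (Compatible velocities).** Let $G\subset\mathbb R^3$ be bounded and open, let $N\in H^1(G;\mathbb M)$, and let $e\in L^2(G)$ be symmetric. We denote by $\mathcal V(G,N,e)$ the set of all $v\in\mathrm{BD}(G)$ for which there is a finite measure $\gamma$ with

$$
\nabla^sv=e\,dx+N\gamma,\qquad \gamma\ge0,\qquad |N|=1\quad\gamma\text{-a.e.}\tag{3.3}
$$

Here $\gamma=|\nabla^sv-e\,dx|$, so $\gamma$ vanishes on $\mathcal H^2$-null sets. Pointwise flow rules of this type are known from [8, 12]. We derive the version we need from (3.1).

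**Lemma 3.5 (Pointwise flow rule).** *Let $(u,\sigma)$ be a weak solution. For almost every $t$, the following holds.*

1. *$\dot u(t)\in\mathcal V(G,\sigma^D(t),\mathbb A\dot\sigma(t))$ for every open $G\Subset\Omega$.*
2. *Let $B$ be a Dirichlet ball with $\sigma(t)\in H^1(B\cap\Omega)$, and let $G\Subset B$ be a ball. Choose $H^1$ extensions $N$ of $\sigma^D(t)$ and $v_D$ of $\dot u_D(t)$ to $G$, with $N$ taking values in $\mathbb M$. Set $(v,e)=(\dot u(t),\mathbb A\dot\sigma(t))$ in $G\cap\Omega$ and $(v,e)=(v_D,\nabla^sv_D)$ in $G\setminus\Omega$. Then $v\in\mathcal V(G,N,e)$.*

*Proof.* We treat both cases together, with the notation of the second, and omit $t$. The measure $q=\nabla^sv-e\,dx$ is concentrated on $G\cap\overline\Omega$. Its restriction to $\Gamma$ is $(\dot u_D-\dot u)\odot\nu\,\mathcal H^2$.

Let $\psi\in C_c^\infty(G;[0,1])$ have small support, and let $\xi$ be a constant symmetric matrix with $|\xi^D|\le1$. Then $\tau=\sigma+\psi(\xi-\sigma)$ is admissible in (3.1), since $\operatorname{div}\tau=(\xi-\sigma)\nabla\psi\in L^6(\Omega)$.

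Let $\sigma_\varepsilon$ be mollifications of $\sigma$, with the kernel shifted into $\Omega$ if $\operatorname{supp}\psi$ meets $\Gamma$. Near $\operatorname{supp}\psi$ they are smooth up to $\Gamma$, divergence free, satisfy $|\sigma_\varepsilon^D|\le1$, and converge to $\sigma$ in $H^1$. Integration by parts therefore turns (3.1) into

$$
\lim_{\varepsilon\to0}\int\psi\,(\xi-\sigma_\varepsilon):dq\le0 .
$$

The choice $\xi=sI$ with $s\to\pm\infty$ gives $\operatorname{tr}q=0$. Now (F1), (F2) and dominated convergence yield $\int\psi(\xi-N):dq\le0$ for all $\xi\in\mathbb M$ with $|\xi|\le1$.

Write $q=Q|q|$ with $|Q|=1$. Letting $\xi$ run through a countable dense set, we obtain $N:Q\ge1$ almost everywhere with respect to $|q|$. Since $|N|\le1$ $\mathcal H^2$-a.e. in $G\cap\overline\Omega$, it follows that $N=Q$. This is (3.3) with $\gamma=|q|$. ∎

## 4. The Velocity away from Pure Shear

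This section and the next use only (3.3). We fix $G,N,e$ as in Definition 3.4 and abbreviate

$$
\mathcal V=\mathcal V(G,N,e),\qquad S=\{x\in G:N(x)\in\mathcal P\}.
$$

We extend $g=|\nabla N|+|e|$ by zero and set $d(x,y)=\int_{[x,y]}g\,d\mathcal H^1$.

The sign of $\gamma$ makes a compatible velocity almost monotone along segments on which $N$ varies little.

**Lemma 4.1 (Behavior on segments).** *Let $v\in\mathcal V$. Let $N_0,M\in\mathbb M$ and $\delta>0$ satisfy*

$$
\xi\in\mathbb M,\quad|\xi|=1,\quad|\xi-N_0|<\delta\quad\Longrightarrow\quad|\xi-M|<\delta .\tag{4.1}
$$

*For almost every pair $(x,y)$ with $[x,y]\subset G$, the following holds with $a=(y-x)/|y-x|$.*

1. *If $|N(x)-N_0|+d(x,y)<\delta$ and $\pm a\cdot Ma\ge\delta$, then $\pm(v(y)-v(x))\cdot a\ge-d(x,y)$.*
2. *If $|N(x)|+d(x,y)<1$, then $(v(y)-v(x))\cdot a=\int_{[x,y]}a\cdot ea\,d\mathcal H^1$.*

*Proof.* By Fubini's theorem we may fix $a$. By (F2), the measure $\mu=(a\cdot Na)\gamma$ is the integral, over the lines $L$ parallel to $a$, of

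$$
\mu_L=(v\cdot a|_L)'-(a\cdot ea)\,\mathcal H^1 .
$$

The lines are disjoint, so the positive and negative parts decompose in the same way. On $\{|N|<1\}$ we have $\mu=0$. If $\pm a\cdot Ma\ge\delta$, then (4.1) gives $\pm\mu\ge0$ on $\{|N-N_0|<\delta\}$. Almost every $\mu_L$ inherits these properties.

On almost every line, (F1) gives $|N-N(x)|\le d(x,y)$ on $[x,y]$. In each of the two cases the segment thus lies in the corresponding set, and integration along it proves the claim. ∎

The absence of pure shear enters through the next lemma. Its second part is a variant of the higher integrability result [2, Proposition 2.4].

**Lemma 4.2.** *Let $M\in\mathbb M$ with $|M|=1$ and $\det M\ne0$. Every sufficiently small $\delta\in(0,1)$ has the following properties.*

1. *For each unit vector $b$, the set of $a\in\mathbb S^2$ with $|a\cdot Ma|\ge\delta$ and $\operatorname{sign}(a\cdot Ma)\,a\cdot b\ge\delta$ has area at least $2$.*
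2. *Let $w\in\mathrm{BD}(\mathbb R^3)$ have compact support. Suppose that $\nabla^sw=f\,dx+\xi\mu$, where $f\in L^2$, $\mu\ge0$ is a finite measure, and $|\xi-M|\le\delta$ $\mu$-a.e. Then $w\in H^1(\mathbb R^3)$.*
3. *For all $n$ in a nonempty open subset of $\mathbb S^2$, the matrix $M$ is definite on $n^\perp$, with $|a\cdot Ma|\ge2\delta|a|^2$ for $a\perp n$.*

*Proof.* By the symmetry $a\mapsto-a$, the area in part 1 tends to $2\pi$ as $\delta\to0$, uniformly in $b$. Part 3 holds because two of the three nonzero eigenvalues of $M$ have the same sign.

For part 2, let $P$ be the orthogonal projection onto $M^\perp$. For $a\in\mathbb C^3\setminus\{0\}$ and $k\in\mathbb S^2$, the matrix $a\odot k$ is nonzero and has rank at most two. Hence $P(a\odot k)\ne0$, and Plancherel's theorem gives

$$
\|\nabla\varphi\|_{L^2}\le C_M\|P\nabla^s\varphi\|_{L^2}\qquad\forall\,\varphi\in C_c^\infty(\mathbb R^3).
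$$

Since $\mu\ge0$, the mollifications satisfy $|(\xi\mu)_\varepsilon-M\mu_\varepsilon|\le\delta\mu_\varepsilon$. Therefore

$$
\|\nabla w_\varepsilon\|_{L^2}\le C_M\big(\|f\|_{L^2}+\delta\|\mu_\varepsilon\|_{L^2}\big),\qquad
(1-\delta)\|\mu_\varepsilon\|_{L^2}\le\|\nabla w_\varepsilon\|_{L^2}+\|f\|_{L^2}.
$$

If $C_M\delta<1-\delta$, this bounds $\nabla w_\varepsilon$ in $L^2$ uniformly in $\varepsilon$. ∎

We can now construct the functions that replace localization on balls.

**Proposition 4.3 (Cut-off functions).** *There is a countable family $\mathcal F$ of nonnegative, compactly supported functions in $H^1(G)\cap L^\infty(G)$ such that the sets $\{\phi>0\}$, $\phi\in\mathcal F$, cover $\mathcal H^2$-almost all of $G\setminus S$. Each $\phi\in\mathcal F$ has the following properties.*

1. *There are $M$ and $\delta$ as in Lemma 4.2 with $|N-M|<\delta$ $\mathcal H^2$-a.e. on $\{\phi>0\}\cap\{|N|=1\}$.*
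2. *Every $v\in\mathcal V$ is essentially bounded on $\{\phi>0\}$, satisfies $\phi v\in H^1(G)$, and*

$$
\nabla^s(\phi v)=(\phi e+v\odot\nabla\phi)\,dx+N\phi\gamma .\tag{4.2}
$$

*Proof. Step 1. Construction.* To each $N_0\in\mathbb M\setminus\mathcal P$ we assign $M$ and $\delta$ as in Lemma 4.2 such that (4.1) holds. If $|N_0|=1$, we take $M=N_0$. Otherwise we take any admissible $M$ and require $\delta\le\big||N_0|-1\big|$, so that (4.1) is vacuous. Countably many of the balls $\{|\xi-N_0|<\delta/2\}$ cover $\mathbb M\setminus\mathcal P$.

Let $k_r(x)=|x|^{-2}\mathbf 1_{\{|x|<r\}}$ and $p_r=k_r*g$. In polar coordinates,

$$
p_r(x)=\int_{\mathbb S^2}d(x,x+ra)\,d\mathcal H^2(a)\quad\text{for a.e. }x.\tag{4.3}
$$

The Fourier transform of the kernel is

$$
\hat k_r(\zeta)=\frac{4\pi}{|\zeta|}\int_0^{r|\zeta|}\frac{\sin s}{s}\,ds .
$$

Thus $(1+|\zeta|)\hat k_r$ is uniformly bounded for $r\le1$ and tends to zero pointwise. Since $g\in L^2$, we have $p_r\to0$ in $H^1(\mathbb R^3)$. By (F1), $p_{r_j}\to0$ $\mathcal H^2$-a.e. for some sequence $r_j\to0$.

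Let $\mathcal F$ consist of the functions

$$
\phi=\big(\operatorname{dist}(\cdot,\mathbb R^3\setminus G)-r\big)^+\big(\tfrac\delta2-|N-N_0|-p_r\big)^+,
$$

where $r\in\{r_j\}$ and $N_0$ is one of the countably many centers. The covering property is immediate, and property 1 follows from (4.1).

*Step 2. Boundedness.* Consider a point $x$ with $\phi(x)>0$ and $v(x)\ne0$, outside a suitable null set. Then $\overline{B_r(x)}\subset G$ and $|N(x)-N_0|<\delta/2$. By (4.3), the directions $a$ with $d(x,x+ra)\ge\delta/2$ form a set of area less than $1$.

Remove these directions from the set in Lemma 4.2(1) for $b=v(x)/|v(x)|$. The remaining set $A$ has area at least $1$. For almost all $(a,s)\in A\times(0,r)$, Lemma 4.1(1) gives

$$
\delta|v(x)|\le\operatorname{sign}(a\cdot Ma)\,v(x)\cdot a\le|v(x+sa)|+\delta .
$$

Integration against $s^2\,ds\,d\mathcal H^2(a)$ yields $|v(x)|\le1+3\delta^{-1}r^{-3}\|v\|_{L^1(G)}$.

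*Step 3. Sobolev regularity.* Since $\nabla\phi=0$ a.e. on $\{\phi=0\}$, Step 2 shows that $v\otimes\nabla\phi\in L^2$. On almost every line of direction $a$, the product rule applies to the absolutely continuous function $\phi$ and the BV function $v\cdot a$. Integrating over the lines and polarizing in $a$, we obtain (4.2). Finally, Lemma 4.2(2) with $\xi=N$ and $\mu=\phi\gamma$ gives $\phi v\in H^1$. ∎

## 5. Unique Continuation

We adapt the $\log\log$ estimate for mappings of bounded or finite distortion [15, 17]. It requires only an $H^1$ cut-off function, and it uses the distortion inequality only where that function is positive. The underlying phenomenon is familiar from finely holomorphic functions [14].

**Lemma 5.1.** *Let $D=(\partial_a,\partial_b)$ for orthonormal $a,b\in\mathbb R^3$. Let $f\in H^1\cap L^\infty(\mathbb R^3;\mathbb R^2)$, and let $\psi\in H^1\cap L^\infty(\mathbb R^3)$ be nonnegative with compact support. Suppose that, for some $\kappa>0$,*

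$$
|Df|^2\le\kappa\det Df\quad\text{a.e. on }\{\psi>0\}.
$$

*Then $D(\psi\mathbf 1_{\{f=0\}})=\mathbf 1_{\{f=0\}}D\psi$ in the sense of distributions.*

*Proof.* After scaling, $|f|\le\frac12$. For $0<\varepsilon<\frac1{10}$ and $y\in\mathbb R^2$ with $|y|\le\frac12$, set

$$
L(y)=-\log(|y|^2+\varepsilon)>1,\qquad X(y)=\frac{y}{(|y|^2+\varepsilon)L(y)} .
$$

Then $\nabla\log L=-2X$ and

$$
\operatorname{div}X=\frac{2\varepsilon}{(|y|^2+\varepsilon)^2L}+2|X|^2\ge2|X|^2 .
$$

For smooth $f$, the Piola identity gives $D\cdot(\operatorname{adj}(Df)X(f))=(\operatorname{div}X)(f)\det Df$. By mollification, the integrated form

$$
\int\psi^2(\operatorname{div}X)(f)\det Df\,dx=-2\int\psi\,D\psi\cdot\operatorname{adj}(Df)X(f)\,dx
$$

holds for our $f$ as well. With $Y=\psi|X(f)||Df|\in L^2$, it implies

$$
\tfrac2\kappa\|Y\|_{L^2}^2\le2\|Y\|_{L^2}\|D\psi\|_{L^2}.
$$

Consequently $\|\psi D\log L(f)\|_{L^2}\le2\kappa\|D\psi\|_{L^2}$, independently of $\varepsilon$.

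The functions $\chi_\varepsilon=\log L(f)/\log\log(1/\varepsilon)$ take values in $[0,1]$ and converge pointwise to $\mathbf 1_{\{f=0\}}$. Moreover, $\psi D\chi_\varepsilon\to0$ in $L^2$. The claim follows by passing to the limit in $D(\psi\chi_\varepsilon)=\chi_\varepsilon D\psi+\psi D\chi_\varepsilon$. ∎

**Proposition 5.2 (Continuation away from pure shear).** *Let $v_1,v_2\in\mathcal V$ and $Z=\{v_1=v_2\}$. Then*

$$
\mathcal H^2\big((G\cap\partial_eZ)\setminus S\big)=0 .
$$

*Proof.* Set $v=v_1-v_2$, and fix $\phi\in\mathcal F$ with its $M$ and $\delta$. By (4.2),

$$
N\phi(\gamma_1-\gamma_2)=\nabla^s(\phi v)-v\odot\nabla\phi\in L^2 .
$$

For $s>0$, define $\psi=(\phi-s)^+$ and $w=\phi v/\max\{\phi,s\}$, extended by zero. Both belong to $H^1\cap L^\infty(\mathbb R^3)$. Almost everywhere on $\{\psi>0\}$ we have $w=v$ and $\nabla^sw=mN$, with a scalar function $m$ that vanishes unless $|N|=1$ and $|N-M|<\delta$.

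Let $n$ be as in Lemma 4.2(3), let $a,b$ be an orthonormal basis of $n^\perp$, and put $f=(w\cdot a,w\cdot b)$. Denote by $N'$ the $2\times2$ matrix of the quadratic form $N$ on $n^\perp$. On $\{\psi>0\}$,

$$
Df=mN'+\begin{pmatrix}0&\omega\\-\omega&0\end{pmatrix}
$$

for some scalar $\omega$. Where $m\ne0$, the matrix $N'$ is definite, with $\det N'\ge\delta^2$ and $|N'|\le1$. Hence, regardless of the sign of $m$,

$$
|Df|^2\le m^2+2\omega^2\le2\delta^{-2}(m^2\det N'+\omega^2)=2\delta^{-2}\det Df .
$$

So Lemma 5.1 applies.

The sets $\{v\ne0,\ v\parallel n\}$ are disjoint for non-parallel $n$, and thus have zero volume for all but countably many $n$. Outside these exceptions, $\psi\mathbf 1_{\{f=0\}}=\psi\mathbf 1_Z$ a.e. We choose two non-parallel such vectors $n$. Their orthogonal planes span $\mathbb R^3$, so that $\psi\mathbf 1_Z\in H^1(\mathbb R^3)$.

By (F1), $\mathcal H^2$-almost every point is a Lebesgue point of both $\psi$ and $\psi\mathbf 1_Z$. If $\psi>0$ at such a point, then it is a Lebesgue point of $\mathbf 1_Z$ and does not belong to $\partial_eZ$. We conclude by letting $s\searrow0$ along a sequence and using the covering property of $\mathcal F$. ∎

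An elastic region provides a starting point for the continuation. As this region need not be open, we use a simplex argument of the kind found in [7].

**Lemma 5.3.** *Let $v_1,v_2\in\mathcal V$, and suppose that $\{|N|<1\}$ has positive volume. Then $v=v_1-v_2$ agrees with a rigid motion on a subset of $\{|N|<1\}$ of positive volume.*

*Proof.* Call a pair $(x,y)$ *good* if $|N(x)|<1$ and $(v(y)-v(x))\cdot(y-x)=0$. Let $B$ be a ball of radius $r$, centered at a Lebesgue point of $N$ and $g$ at which $|N|<1$. Polar coordinates give

$$
\frac1{|B|^2}\int_B\int_Bd(x,y)\,dy\,dx\le\frac{Cr}{|B|}\int_Bg\,dx\to0\qquad(r\to0).
$$

By Lemma 4.1(2), applied to $v_1$ and $v_2$, more than nine tenths of $B\times B$ are good for small $r$. Hence the quintuples $(x_1,\dots,x_5)\in B^5$ for which all ten pairs $(x_i,x_j)$, $i>j$, are good form a set of positive measure. By Fubini's theorem, we can fix affinely independent $x_1,\dots,x_4$ that are completed to such a quintuple by all $x$ in a set $E$ of positive volume.

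Let $\rho$ be the affine interpolant of $v$ at $x_1,\dots,x_4$. The quadratic form $\nabla^s\rho$ vanishes on the six edges of the simplex, so $\rho$ is rigid. For $x\in E$, we get $(v(x)-\rho(x))\cdot(x-x_i)=0$ for $i=1,\dots,4$. The vectors $x-x_i$ span $\mathbb R^3$, and therefore $v=\rho$ on $E$. ∎

For Lipschitz coefficients we can also continue through $S$, unless it contains a *slip surface*. By this we mean a nonempty $C^1$ surface with unit normal $n$ on which $|N|=1$ and $N=b\odot n$ for some vector field $b$. For $N=\sigma^D$, this says that the tangential traction on the surface has the largest modulus permitted by the yield condition.

**Proposition 5.4 (Continuation through pure shear).** *Let $N$ be Lipschitz, let $v_1,v_2\in\mathcal V$, and let $F$ be the support of $v=v_1-v_2$ in $G$. Suppose that $x_0\in F$ lies on the boundary of an open ball disjoint from $F$. Then $x_0$ lies on a slip surface of class $C^{1,1}$ contained in $\partial F$.*

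*Proof.* Let the ball be $B_R(x_0-Rn_0)$ with $|n_0|=1$.

*Step 1. The normal is a slip normal.* If $|N(x_0)|\ne1$, then $v$ is rigid near $x_0$ and vanishes on an open part of that neighborhood. This contradicts $x_0\in F$. Thus $|N(x_0)|=1$. Assume that $N(x_0)$ is not of the form $b\odot n_0$.

Then there is a basis $a_1,a_2,a_3$ of $\mathbb R^3$ with

$$
a_i\cdot N(x_0)a_i=0,\qquad N(x_0)a_i\ne0,\qquad a_i\cdot n_0>0 .
$$

Indeed, if $\det N(x_0)\ne0$, the null set of the quadratic form is an elliptic cone, and we take three distinct generators outside $n_0^\perp$. If $\det N(x_0)=0$, the null set is the union of two planes, both different from $n_0^\perp$. We take two independent vectors in one plane and a third in the other, avoiding $n_0^\perp$ and the line of intersection.

By the implicit function theorem, the $a_i$ extend to Lipschitz fields near $x_0$ with $a_i\cdot Na_i=0$. Let $v_\varepsilon=\varrho_\varepsilon*v$ be a mollification. Then

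$$
a_i(x)\cdot\nabla^sv_\varepsilon(x)a_i(x)=\int\varrho_\varepsilon(x-y)\,a_i(x)\cdot\big(N(y)-N(x)\big)a_i(x)\,d(\gamma_1-\gamma_2)(y),
$$

which is $O(\varepsilon)$ in $L^1$. Hence $\operatorname{div}(a_i|a_i\cdot v_\varepsilon|)\le C|v_\varepsilon|$, up to an error that tends to zero in $L^1$. The field $X=\sum_ia_i|a_i\cdot v|$ therefore satisfies

$$
\operatorname{div}X\le C|v|\quad\text{in the sense of distributions near }x_0 .\tag{5.1}
$$

Set $\Phi(x)=(x-x_0)\cdot n_0+|x-x_0|^2/R$. On $F$ we have $\Phi\ge|x-x_0|^2/(2R)$. Near $x_0$ we have $X\cdot\nabla\Phi\ge c|v|$ with $c>0$. For small $s>0$, the set $F\cap\{\Phi\le s\}$ is close to $x_0$, so we may test (5.1) with $(s-\Phi)^+$. This gives

$$
c\int_{\{\Phi<s\}}|v|\,dx\le Cs\int_{\{\Phi<s\}}|v|\,dx .
$$

For $s<c/C$, the field $v$ vanishes near $x_0$, a contradiction. Thus $N(x_0)=b\odot n_0$.

*Step 2. Construction of the surface.* The eigenvalues of $N(x_0)$ are simple. Near $x_0$, choose Lipschitz unit eigenvectors $k_\pm$ for the largest and the smallest eigenvalue of $N$. If $N(x)=b\odot n'$ with $|n'|=1$, then $n'$ is one of the four vectors $(\pm k_+\pm k_-)/\sqrt2$. Let $n(x)$ be the branch with $n(x_0)=n_0$. By Step 1, if a ball touches $F$ at a point $x$ close to $x_0$ with outward normal close to $n_0$, then this normal is $n(x)$.

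Fix $r\le R/2$ such that $n$ is defined on $B_{4r}(x_0)\Subset G$ and $r\operatorname{Lip}(n)<1$. For small $y\perp n_0$, move the closed ball of radius $r$ centered at $x_0+y-2rn_0$ in the direction $n_0$ until it first meets $F$. Let $c(y)$ be its final center.

For $y=0$, the only contact point is $x_0$. For small $y$, the ball stops at the latest when it reaches $x_0$. By compactness, $c(y)\to x_0-rn_0$ and all contact points tend to $x_0$ as $y\to0$. Each contact point therefore solves $x-rn(x)=c(y)$. So there is exactly one, $x(y)$, and it depends Lipschitz continuously on $c(y)$.

The distance traveled is lower semicontinuous in $y$ because $F$ is closed, and upper semicontinuous because $n(x(y))\cdot n_0>0$. Hence $y\mapsto x(y)$ is continuous. It is injective because $x(y)$ determines $c(y)$, and $c(y)$ determines $y$.

Of two contact points $x,x'$, neither lies in the open ball belonging to the other. Together with the Lipschitz continuity of $n$, this gives

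$$
|(x'-x)\cdot n(x)|\le C|x'-x|^2 .\tag{5.2}
$$

Near $x_0$, the projection onto $n_0^\perp$ is thus bi-Lipschitz on the set of contact points. Its image is open by invariance of domain. By (5.2), the contact points form the graph of a differentiable function with the Lipschitz normal $n$. By Step 1, this graph is a slip surface. ∎

## 6. Uniqueness and Convergence of the Yosida Regularization

We return to (1.1). The first of the following notions is a version of the essential disconnection introduced in [6].

**Definition 6.1.**

1. A set $S\subset\Omega$ *cuts* $\Omega$ if there is a measurable $E\subset\Omega$ with $0<|E|<|\Omega|$ and $\mathcal H^2((\Omega\cap\partial_eE)\setminus S)=0$.
2. The stress $\sigma(t)$ is *anchored* if some Dirichlet ball $B$ has one of the following properties:
   - (a) $\operatorname{ess\,sup}_{B\cap\Omega}|\sigma^D(t)|<1$;
   - (b) $\sigma(t)\in H^1(B\cap\Omega)$, and the trace of $\sigma^D(t)$ lies outside $\mathcal P$ on a subset of $B\cap\Gamma$ of positive area.

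By (F3), a set of zero area does not cut $\Omega$. Neither does any subset of a relatively closed set of zero volume with connected complement in $\Omega$.

**Theorem 6.2 (Localization of non-uniqueness).** *Let $(u_1,\sigma)$ and $(u_2,\sigma)$ be weak solutions for the same data. For almost every $t$, the difference $v=\dot u_1(t)-\dot u_2(t)$ satisfies*

$$
\mathcal H^2\big((\Omega\cap\partial_e\{v\ne0\})\setminus S(t)\big)=0 .\tag{6.1}
$$

*Suppose in addition that, at this time,*

> **(H)** *$S(t)$ does not cut $\Omega$, or $\sigma(t)$ is locally Lipschitz in $\Omega$ and has no slip surface in $\Omega$.*

*Then the following holds.*

1. *If $\{|\sigma^D(t)|<1\}$ has positive volume, then $v$ is a rigid motion with $v\cdot\nu=0$ on the relative interior of $\Gamma_D$. In particular, the two plastic strain rates coincide in $\Omega$.*
2. *If $\sigma(t)$ is anchored, then $v=0$.*

*Proof. Step 1. The essential boundary.* Assertion (6.1) follows from Lemma 3.5(1) and Proposition 5.2 by exhausting $\Omega$. The class $\mathcal V$ is invariant under the addition of rigid motions. So (6.1) also holds with $v-\rho$ in place of $v$, for every rigid motion $\rho$.

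*Step 2. Continuation.* Assume (H). We show that $v=\rho$ in $\Omega$ whenever $\rho$ is rigid and $v=\rho$ on a subset of $\Omega\setminus S(t)$ of positive volume. If $S(t)$ does not cut $\Omega$, this follows from Step 1.

In the Lipschitz case, $S(t)$ is relatively closed. Choose a ball in $\Omega\setminus S(t)$ in which $\{v=\rho\}$ has positive volume. By Step 1 and (F3), $v=\rho$ in that ball. If the support $F$ of $v-\rho$ in $\Omega$ were nonempty, then $\Omega\cap\partial F\ne\emptyset$, since $\Omega$ is connected. A small ball centered at a nearby point of $\Omega\setminus F$ would touch $F$ inside $\Omega$. Proposition 5.4 would then produce a slip surface, contrary to (H).

*Step 3. Proof of part 1.* By Lemma 5.3 and Step 2, $v$ is rigid. Let $B$ be a Dirichlet ball and $\psi\in C_c^\infty(B)$. We test (3.1) for both solutions with $\sigma\pm\psi I$ and subtract the resulting equalities. This gives $\int_\Omega v\cdot\nabla\psi\,dx=0$. Since $\operatorname{div}v=0$, we obtain $v\cdot\nu=0$ on $B\cap\Gamma$.

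*Step 4. Proof of part 2.* By Step 2, it suffices to show that $v$ vanishes on a subset of $\Omega\setminus S(t)$ of positive volume.

In case (a), $\sigma\pm\varepsilon\chi$ is admissible in (3.1) for every symmetric $\chi\in C_c^\infty(B)$ and small $\varepsilon$. Hence $\int_\Omega v\cdot\operatorname{div}\chi\,dx=0$. The extension of $v$ by zero is thus rigid in $B$ and vanishes in $B\setminus\overline\Omega$. Therefore $v=0$ in $B\cap\Omega$. This argument does not use (H).

In case (b), choose a ball $G\Subset B$ in which the condition on the trace still holds. Extend both velocities as in Lemma 3.5(2), and let $Z\supset G\setminus\overline\Omega$ be their coincidence set. By Proposition 5.2, there is a Lebesgue point $x\in G\cap\Gamma$ of $N$ with $N(x)\notin\mathcal P$ and $x\notin\partial_eZ$.

Both $\Omega$ and its complement have density $\frac12$ at $x$, so $Z$ has density $1$ there. Since $\mathcal P$ is closed, $S(t)$ has density $0$ at $x$. Thus $(Z\cap\Omega)\setminus S(t)$ has positive volume. ∎

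**Corollary 6.3 (Single-valuedness and convergence).** *Suppose that, for almost every $t$, condition (H) holds together with one of the following:*

- *$\sigma(t)$ is anchored;*
- *$\{|\sigma^D(t)|<1\}$ has positive volume, and no nonzero rigid motion is tangent to the relative interior of $\Gamma_D$.*

*Then there is exactly one weak solution $(u,\sigma)$, and $u_\lambda\rightharpoonup u$ in $\mathcal U$ as $\lambda\searrow0$.*

*Proof.* By Theorem 6.2, any two weak solutions have the same velocity at almost every time. They also have the same initial value. Convergence of the whole family follows from Proposition 3.2. ∎

For a control as in Corollary 6.3, the regularized states thus recover the perfectly plastic state in the weak topology, with no auxiliary load. We now show that both conclusions of the corollary can fail when the shear set consists of two smooth surfaces.

**Theorem 6.4 (Divergence of the Yosida regularization).** *Let $\mathbb C$ be isotropic and $u_0=0$. There are a $C^\infty$ domain $\Omega$, a Dirichlet part $\Gamma_D$, and $C^\infty$ data $\sigma_0\ne0$ and $u_D$ with the following properties.*

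1. *The stress is $\sigma\equiv\sigma_0$. It is anchored, and $S(t)$ consists of two flat annuli.*
2. *There are a sequence $\lambda_k\searrow0$ and weak solutions $(u^0,\sigma)\ne(u^1,\sigma)$ such that $u_{\lambda_{2j}}\rightharpoonup u^0$ and $u_{\lambda_{2j+1}}\rightharpoonup u^1$ in $\mathcal U$.*

*Proof.* We twist a tube with two equally strong necks. Their profiles are chosen so that each is the flatter one at alternating length scales.

*Step 1. The profile.* For $k\ge0$, let $\delta_k=1/(k+2)!$ and $c_k=\delta_{k+1}^k$. Both sequences decrease, and $\delta_{k+1}/\delta_k\to0$ and $c_{k+1}/c_k\to0$. On $[\delta_{2k+1},\delta_{2k}]$, set

$$
(h_-,h_+)=\begin{cases}(c_{2k},c_{2k+1}),&k\text{ even},\\(c_{2k+1},c_{2k}),&k\text{ odd}.\end{cases}
$$

On the gaps $[\delta_{2k+2},\delta_{2k+1}]$, interpolate by rescaled copies of one smooth monotone step. The $j$-th derivatives there are $O(\delta_{2k+1}^{2k-j})$. Hence $h_\pm$ are smooth and nondecreasing on $[0,\frac12]$ and vanish to infinite order at $0$.

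Choose $\tilde h\in C^\infty(\mathbb R)$ with $\tilde h(\pm1+s)=h_\pm(|s|)$ for $|s|\le\frac12$, positive away from $\pm1$, and constant outside $[-2,2]$. Let $h=\varepsilon_0\tilde h$, with $\varepsilon_0>0$ so small that $h\le\frac18$ and $|h''|\le\frac14$. Since $h\ge0$, Taylor's formula gives $(h')^2\le h/2$.

*Step 2. The data.* We use cylindrical coordinates $(r,\theta,x_3)$ with frame $\mathbf e_r,\mathbf e_\theta,\mathbf e_3$, and write $h=h(x_3)$. Let $Q$ be a smooth convex domain obtained from $(1,8)\times(-3,3)$ by rounding the corners within $\{|x_3|>2\}$. Set

$$
\Omega=\{x:(r^3(1-h),x_3)\in Q\},\qquad\Gamma_D=\Gamma\cap\{|x_3|\ge2\},
$$

$$
\sigma_0=\sqrt2\,\mathbf e_\theta\odot\big((1-h)\mathbf e_3+\tfrac r3h'\mathbf e_r\big).
$$

The field $\sigma_0$ is trace-free. The only nontrivial equilibrium equation is

$$
\partial_r(\sigma_0)_{r\theta}+\tfrac2r(\sigma_0)_{r\theta}+\partial_3(\sigma_0)_{\theta3}=\tfrac1{\sqrt2}\big(\tfrac13h'+\tfrac23h'-h'\big)=0 .
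$$

Moreover, $\sigma_0\nabla(r^3(1-h))=0$, so $\sigma_0\nu=0$ on $\Gamma_N$. Since $r<3$ in $\Omega$,

$$
|\sigma_0|^2=(1-h)^2+\tfrac{r^2}9(h')^2\le1-h,\qquad\text{hence}\qquad|\sigma_0|\le1-\tfrac h2 .\tag{6.2}
$$

Thus $\sigma_0$ is admissible and is uniformly elastic near $\Gamma_D$. It is at yield exactly on the annuli $\Omega\cap\{x_3=\pm1\}$, where it is a pure shear.

Let $u_D=t\,f_D(x_3)\,r\mathbf e_\theta$, where $f_D$ is smooth, equals $0$ for $x_3\le-1$, and equals $1$ for $x_3\ge1$.

*Step 3. Two weak solutions.* Let $f$ be smooth and nondecreasing, with $f=0$ for $x_3\le-\frac32$ and $f=1$ for $x_3\ge\frac32$. The field $w=f(x_3)r\mathbf e_\theta$ satisfies

$$
w-\dot u_D\in H^1_D(\Omega),\qquad\nabla^sw=f'r\,\mathbf e_\theta\odot\mathbf e_3,\qquad\sigma_0:\nabla^sw=(1-h)|\nabla^sw| .\tag{6.3}
$$

For $\dot u=w$ and $\sigma\equiv\sigma_0$, the left-hand side of (3.1) equals

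$$
\int_\Omega(\sigma_0-\tau):\nabla^sw\,dx\ge-\int_\Omega h|\nabla^sw|\,dx .
$$

We let $f'$ concentrate at $1$ or at $-1$. The right-hand side tends to zero, and $w$ converges in $L^{3/2}(\Omega)$. Hence

$$
u^0=t\,\mathbf 1_{\{x_3>1\}}\,r\mathbf e_\theta,\qquad u^1=t\,\mathbf 1_{\{x_3>-1\}}\,r\mathbf e_\theta
$$

are weak solutions with stress $\sigma_0$. This proves part 1.

*Step 4. A comparison estimate.* For $q\in L^2(\Omega;\mathbb M)$, let

$$
D_\lambda(q)=\int_\Omega\big(|q|-\sigma_0:q+\tfrac\lambda2|q|^2\big)\,dx .
$$

The flow rule in (3.2) says that $\sigma_\lambda^D-\sigma_0\in\partial D_\lambda(\dot z_\lambda)$. For $w$ as in Step 3, we have $\dot u_\lambda-w\in H^1_D(\Omega)$. Since $\sigma_\lambda-\sigma_0\in\mathcal E(\Omega)$,

$$
D_\lambda(\dot z_\lambda)-D_\lambda(\nabla^sw)\le\int_\Omega(\sigma_\lambda-\sigma_0):(\dot z_\lambda-\nabla^sw)\,dx=-\int_\Omega(\sigma_\lambda-\sigma_0):\mathbb A\dot\sigma_\lambda\,dx .
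$$

The time integral of the last expression is nonpositive. With (6.2) and (6.3), we obtain

$$
\int_0^T\!\!\int_\Omega\big(h|\dot z_\lambda|+\lambda|\dot z_\lambda|^2\big)\,dx\,dt\le C\int_{\mathbb R}\big(hf'+\lambda(f')^2\big)\,dx_3 ,\tag{6.4}
$$

with $C$ independent of $f$ and $\lambda$.

*Step 5. Two limits.* Set $\lambda_k=c_{2k+1}\delta_{2k}$, and let $k$ be large and even. Choose $f'$ supported in $\{|x_3-1|<\delta_{2k}\}$ with $f'\le1/\delta_{2k}$. The right-hand side of (6.4) is then at most $Cc_{2k+1}$.

In $\Omega_-=\Omega\cap\{x_3<0\}$, we have $h\ge\varepsilon_0c_{2k}$ outside the layer $\{|x_3+1|<\delta_{2k+1}\}$. We use the first term of (6.4) outside this layer, and the second term with the Cauchy–Schwarz inequality inside it. This gives

$$
\int_0^T\!\!\int_{\Omega_-}|\dot z_{\lambda_k}|\,dx\,dt\le C\frac{c_{2k+1}}{c_{2k}}+C\Big(\frac{\delta_{2k+1}}{\delta_{2k}}\Big)^{1/2}\to0 .
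$$

Let $u$ be a weak accumulation point along even $k$. It is a weak solution by Proposition 3.2. Since $\dot\sigma_\lambda\rightharpoonup0$, it satisfies $\nabla^s\dot u=0$ in $\Omega_-$. By Lemma 3.5, we also have $\nabla^s\dot u=0$ away from the two annuli.

So $\dot u-\dot u^0$ is rigid on each of the connected sets $\Omega\cap\{x_3<1\}$ and $\Omega\cap\{x_3>1\}$. It vanishes near both ends of the tube, by case (a) in Step 4 of the proof of Theorem 6.2. Hence $u=u^0$, and the whole even subsequence converges. For odd $k$, the two necks exchange their roles and the limit is $u^1$. ∎

We close with some comments on the scope of these results.

**Remark 6.5 (The condition on the shear set).** By Theorem 6.4, the sufficient condition $\mathcal H^2(S(t))=0$ for (H) cannot be replaced by $\mathcal H^2(S(t))<\infty$, even for smooth stresses.

Condition (H) can sometimes be checked without computing the stress. For an isotropic spherical shell with rotationally symmetric data, the stress is rotationally symmetric by uniqueness. Then $\sigma^D$ has a repeated eigenvalue, and $S(t)=\emptyset$ for every loading history. Theorem 6.2 applies to all weak solutions of this problem, whether symmetric or not.

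**Remark 6.6 (Limitations).** The hypotheses of Corollary 6.3 are sufficient conditions on the stress. We claim neither that they are necessary nor that they hold for generic controls. If the body is fully plastic and the stress is not anchored, Theorem 6.2 gives only (6.1). The proof of Theorem 6.4 uses the prestress, and we do not know whether divergence also occurs for $\sigma_0=0$. Finally, the dimension matters: every symmetric trace-free $2\times2$ matrix is a pure shear, so in the planar model the shear set is the whole plastic zone.

## Appendix A. Auxiliary results

*Proof of Proposition 3.3.* We apply the method of [5] to (3.2). We drop the index $\lambda$ and write $v=\dot u$ and $\dot z=\beta\sigma^D$, where $\beta=\lambda^{-1}(1-|\sigma^D|^{-1})^+$. By Proposition 3.2,

$$
\int_0^T\!\!\int_\Omega\beta|\sigma^D|^2\,dx\,dt=\int_0^T\!\!\int_\Omega\sigma:(\nabla^s\dot u_D-\mathbb A\dot\sigma)\,dx\,dt\le C\tag{A.1}
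$$

uniformly in $\lambda$. Let $\eta\in C_c^\infty(\Omega;[0,1])$ and $\zeta=\eta^6$. The derivatives of $\zeta$ up to order three are bounded by $C\sqrt\zeta$.

For a spatial difference quotient $\Delta$ with small step, (3.2) yields

$$
\frac12\frac d{dt}\int\zeta\,\mathbb A\Delta\sigma:\Delta\sigma+\int\zeta\,\Delta\dot z:\Delta\sigma=-\int\Delta\sigma:(\Delta v\otimes\nabla\zeta).
$$

The second integrand is nonnegative by monotonicity, and $v\in L^2(H^1(\Omega))$. Gronwall's lemma gives $\sigma\in L^\infty(H^1_{\rm loc})$, and thus $\dot z\in L^\infty(H^1_{\rm loc})$, with bounds depending on $\lambda$.

We may therefore pass to derivatives. With summation over repeated indices and $y=\int\zeta\,\mathbb A\partial_k\sigma:\partial_k\sigma\,dx$,

$$
\tfrac12y(t)+\int_0^t\!\!\int\zeta\,\partial_k\dot z:\partial_k\sigma=\tfrac12y(0)-\int_0^t\!\!\int\partial_k\sigma_{ij}\,\partial_kv_i\,\partial_j\zeta .\tag{A.2}
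$$

Since $\beta$ is a nondecreasing function of $|\sigma^D|$ and $\frac13\nabla\operatorname{tr}\sigma=-\operatorname{div}\sigma^D$, we have

$$
\partial_k\dot z:\partial_k\sigma\ge\beta|\nabla\sigma^D|^2\ge c\,\beta|\nabla\sigma|^2 .
$$

On the right-hand side of (A.2), we insert $\partial_kv_i=2(\nabla^sv)_{ik}-\partial_iv_k$. As $\nabla^sv=\mathbb A\dot\sigma+\beta\sigma^D$, the contribution of the first term at each time is at most

$$
C\|\dot\sigma\|_{L^2}\,y^{1/2}+c\int\zeta\beta|\nabla\sigma|^2+C\int\beta|\sigma^D|^2 .
$$

For the second term, two integrations by parts and $\operatorname{div}\partial_k\sigma=0$ give

$$
\int\partial_k\sigma_{ij}\,\partial_iv_k\,\partial_j\zeta=\int\sigma_{ij}\big(\operatorname{div}v\,\partial_{ij}\zeta+v_k\,\partial_{ijk}\zeta\big).
$$

Here $\operatorname{div}v=\operatorname{tr}\mathbb A\dot\sigma$, and $\|\sqrt\zeta\,\sigma\|_{L^3}\le C(1+y^{1/2})$ by the Sobolev embedding. Together with (A.1), these estimates show that

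$$
y(t)\le C+C\int_0^t\big(\|\dot\sigma\|_{L^2}+\|v\|_{L^{3/2}}\big)(1+y^{1/2})\,ds,
$$

with $C$ independent of $\lambda$. By Proposition 3.2, $y$ is bounded uniformly in $t$ and $\lambda$. Weak lower semicontinuity as $\lambda\searrow0$ completes the proof. ∎
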